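\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setto}{\rightrightarrows}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\StrFix}{\mathbf{Fix}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Id}{Id}

\title{Sets Whose Projectors are Unions of Nonexpansive Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projector onto a finite union of closed convex sets is union paracontracting in the sense of Tam (2018). We ask whether the converse holds. We show that a nonempty closed set has such a projector precisely when it is a finite union of relatively open subsets of closed convex sets. The converse then turns out to be false: three convex projectors describe the projector onto a compact semialgebraic subset of $\R^4$ that contains infinitely many mutually invisible points. Such points cannot occur with two maps, or in dimension three. In the plane the converse is true, and $m$ maps can require $2^{m+O(\log m)}$ convex sets in the worst case. As an application, the local convergence theorem of Bauschke \& Noll (2014) is extended beyond finite unions of convex sets.
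\end{abstract}

\section{Preliminaries}
We work in $X=\R^k$ with its standard inner product. The closed segment joining $x$ and $y$ is written $[x,y]$, and $P_C(x)$ is the set of points nearest to $x$ in a nonempty closed set $C$. A continuous map $S:X\to X$ is \emph{paracontracting} \cite{Elsner} if $\|S(x)-y\|<\|x-y\|$ whenever $S(y)=y$ and $S(x)\neq x$. Its fixed point set, $\Fix S$, is then closed and convex, though possibly empty. Averaged nonexpansive maps are paracontracting, and hence so are projectors onto closed convex sets; see \cite[\S4]{BauComb} for these facts.

\begin{definition}[Union paracontracting operators \cite{Tam}]
An operator $T:X\setto X$ is \emph{union paracontracting with $m$ pieces} if
\[ T(x)=\{T_i(x):i\in\phi(x)\}\quad\forall x\in X, \]
where the \emph{pieces} $T_1,\dots,T_m$ are paracontracting and the \emph{selector} $\phi:X\setto\{1,\dots,m\}$ is nonempty valued and outer semicontinuous. The last condition means that each set $\{x:i\in\phi(x)\}$ is closed.
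\end{definition}

We write $\Fix T:=\{x:x\in T(x)\}$, and $\StrFix T:=\{x:T(x)=\{x\}\}$ for the set of \emph{strong fixed points}. The first set is closed, so the second is closed whenever all fixed points are strong. The interest of these operators comes from the following result.

\begin{theorem}[Local convergence {\cite[Theorem~2.2 \& Corollary~2.6]{Tam}}]\label{th:tam}
Let $T$ be union paracontracting and let $x^*\in\StrFix T$. There is an $r>0$ such that every sequence with $\|x_0-x^*\|<r$ and $x_{n+1}\in T(x_n)$ converges to a point of $\Fix T$. If $\phi(x^*)$ contains every index, then one may take $r=+\infty$.
\end{theorem}

Tam introduced this framework to generalise a theorem of Bauschke \& Noll \cite{BauNoll} on the Douglas--Rachford algorithm for finite unions of convex sets. The constraint sets in \cite{Tam}, and in the later work of Dao \& Tam \cite{DaoTam} and Alcantara \& Lee \cite{AlcLee}, are again finite unions of convex sets. This raises a question which does not seem to have been considered.
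\begin{quote}
Which closed sets have a union paracontracting projector? Must such a set be a finite union of convex sets and, if so, of how many?
\end{quote}
Theorem~\ref{th:char} answers the first part, and Theorem~\ref{th:covers} treats the second. We use two standard measures of nonconvexity \cite{MatVal,Cibulka}. The \emph{convexity number} $\gamma(C)$ is the least number of convex sets with union $C$. Points $x,y\in C$ are \emph{mutually invisible} if $[x,y]\not\subseteq C$, and $\omega(C)$ is the supremum of the sizes of sets of mutually invisible points. Clearly $\omega(C)\leq\gamma(C)$. Besides the theorems of Helly, Radon and Dilworth, we need the following compactness principle.

\begin{theorem}[Finite subsets suffice \cite{LHK}]\label{th:lhk}
Let $N\in\mathbb{N}$. If every finite subset of $C$ can be covered by $N$ convex subsets of $C$, then $\gamma(C)\leq N$.
\end{theorem}

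\section{The First Main Result: Characterisation}
The class of sets we are looking for is the following.

\begin{definition}[Convex patchworks]
A nonempty closed set $C\subseteq X$ is a \emph{convex patchwork} if
\begin{equation}\label{eq:patch}
C=\bigcup_{j=1}^n(F_j\cap O_j)
\end{equation}
for some closed convex sets $F_1,\dots,F_n$ and open sets $O_1,\dots,O_n$.
\end{definition}

The sets $F_j$ need not be contained in $C$. The next proposition is the source of all our upper bounds.

\begin{proposition}[Structure of strong fixed points]\label{prop:exit}
Let $T$ be union paracontracting with pieces $T_1,\dots,T_m$. Put $F_i:=\Fix T_i$, and suppose that $C:=\StrFix T$ is nonempty and closed.
\begin{enumerate}[label=(\roman*)]
\item $C$ is a convex patchwork, and $C\subseteq F_1\cup\dots\cup F_m$.
\item\label{it:exit} If $x\in C$ and $q\notin C$, then some $F_i$ meets $[x,q]$ but does not contain $q$.
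\end{enumerate}
\end{proposition}
\begin{proof}
(i): For nonempty $\sigma\subseteq\{1,\dots,m\}$, the set $F_\sigma:=\bigcap_{i\in\sigma}F_i$ is closed and convex, and $O_\sigma:=\{x:\phi(x)\subseteq\sigma\}$ is open. Since $x\in C$ if and only if $x\in F_{\phi(x)}$, we have $C=\bigcup_\sigma(F_\sigma\cap O_\sigma)$.

(ii): Let $z$ be the point of $C\cap[x,q]$ closest to $q$, and put $\sigma:=\phi(z)$. Then $z\neq q$ and $z\in F_\sigma\cap O_\sigma$. If $q$ belonged to $F_\sigma$, all points of $[z,q]$ near $z$ would lie in $F_\sigma\cap O_\sigma\subseteq C$, contrary to the choice of $z$. Hence some $F_i$ with $i\in\sigma$ contains $z$ but not $q$.
\end{proof}

\begin{theorem}[Union paracontracting projectors]\label{th:char}
For a nonempty closed set $C\subseteq X$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $P_C$ is union paracontracting.
\item $C=\StrFix T$ for some union paracontracting operator $T$.
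\item $C$ is a convex patchwork.
\end{enumerate}
If \eqref{eq:patch} holds with nonempty $F_j$, then $P_{F_1},\dots,P_{F_n}$ serve as pieces of $P_C$. Moreover, any pieces of $P_C$ can be replaced by the projectors onto their fixed point sets, the empty ones being discarded.
\end{theorem}
\begin{proof}
We start with an observation. Suppose that nonempty closed convex sets $F_1,\dots,F_n$ satisfy
\begin{equation}\label{eq:cover}
P_C(x)\subseteq\{P_{F_1}(x),\dots,P_{F_n}(x)\}\quad\forall x\in X.
\end{equation}
Then $P_C$ is union paracontracting with pieces $P_{F_j}$ and selector
\begin{equation}\label{eq:selector}
\psi(x):=\{j:P_{F_j}(x)\in P_C(x)\}.
\end{equation}
Indeed, $\psi$ is nonempty valued by \eqref{eq:cover}. It is outer semicontinuous because $P_{F_j}$ is continuous and $P_C$ has closed graph.

(a)$\Rightarrow$(b): We have $\StrFix P_C=C$. (b)$\Rightarrow$(c): This is Proposition~\ref{prop:exit}(i). (c)$\Rightarrow$(a): Let $p\in P_C(x)$ and choose $j$ with $p\in F_j\cap O_j$. Then $p$ is a local minimiser of $\|x-\cdot\|$ over the convex set $F_j$, so $p=P_{F_j}(x)$. Thus \eqref{eq:cover} holds.

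For the last claim, let $P_C$ have pieces $T_i$ and selector $\phi$, and let $p\in P_C(x)$. The points $x_t:=p+t(x-p)$ satisfy $P_C(x_t)=\{p\}$ for $0\leq t<1$. Some index $i$ lies in $\phi(x_t)$ along a sequence $t\downarrow0$. Then $T_i(x_t)=p$ along this sequence, and $T_i(p)=p$ by continuity. For $y\in\Fix T_i$, we obtain
\[ \|p-y\|^2\leq\|x_t-y\|^2=\|p-y\|^2+2t\langle x-p,p-y\rangle+t^2\|x-p\|^2. \]
Letting $t\downarrow0$ gives $\langle x-p,y-p\rangle\leq0$. Hence $p=P_{\Fix T_i}(x)$, and \eqref{eq:cover} holds for the nonempty sets $\Fix T_i$.
\end{proof}

\begin{remark}[Phelps' theorem]
The proofs above use only continuity of the pieces and the inequality $\|T_i(x)-y\|\leq\|x-y\|$ for $y\in\Fix T_i$. For projectors, the union paracontracting class therefore coincides with the union nonexpansive and union averaged classes of \cite{DaoTam}, with the same number of pieces. With one piece, we recover the finite dimensional case of Phelps' theorem \cite{Phelps} that a set with a nonexpansive projector is convex.
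\end{remark}

Condition (c) does not involve the norm, which gives the following.

\begin{corollary}[Calculus]
The closed sets with union paracontracting projectors are the same for every inner product on $X$. They are stable under finite unions and products, and under nonempty finite intersections and affine preimages. Each of them is a countable union of compact convex sets.
\end{corollary}
\begin{proof}
These operations preserve the form \eqref{eq:patch}, and each $O_j$ is a countable union of closed balls.
\end{proof}

\section{The Second Main Result: Covers by convex sets}
We now ask when ``countable'' can be improved to ``finite''. In the first three propositions, $T$, $m$, $F_i$ and $C$ are as in Proposition~\ref{prop:exit}.

\begin{proposition}[Two pieces]\label{prop:two}
If $m\leq2$, then $\gamma(C)\leq2$.
\end{proposition}
\begin{proof}
We may assume $m=2$. By symmetry, it suffices to show that $C\cap F_1$ is convex. Suppose that $x,y\in C\cap F_1$ and $q\in[x,y]\setminus C$. Since $q\in F_1$, Proposition~\ref{prop:exit}\ref{it:exit} shows that $F_2$ meets both $[x,q]$ and $[y,q]$ without containing $q$. This contradicts the convexity of $F_2$.
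\end{proof}

\begin{proposition}[The plane]\label{prop:plane}
If $k=2$, then $\gamma(C)\leq\kappa\, m^72^m$ for an absolute constant $\kappa$.
\end{proposition}
\begin{proof}
By Theorem~\ref{th:lhk}, it suffices to cover a finite set $Y\subseteq C$. Fix a closed square $B\supseteq Y$, replace each $F_i$ by $F_i\cap B$, and discard the empty sets. These sets cover $C\cap B$, and Proposition~\ref{prop:exit}\ref{it:exit} remains valid for $x,q\in B$.

\emph{Step 1: Reduction to a cell with a centre.} Let $J$ be a set of two or three indices with $\bigcap_{i\in J}F_i=\emptyset$. Strictly separating the compact set $\prod_{i\in J}F_i$ from the diagonal gives affine functions $g_i$, $i\in J$, such that
\[ g_i<0\text{ on }F_i\quad\text{and}\quad\sum_{i\in J}g_i\equiv0. \]
Do this for every such $J$. The resulting $O(m^3)$ lines cut $B$ into $O(m^6)$ compact convex cells, on each of which none of these functions changes sign.

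A cell $R$ cannot meet every $F_i$ with $i\in J$. Otherwise each $g_i$ would be nonpositive on $R$, and their sum would be negative somewhere. By Helly's theorem, the sets $F_i$ that meet $R$ thus have a common point, which we take as the origin. After cutting $R$ into at most four parts, we may assume that it lies in a closed quadrant. It now suffices to cover $Y\cap R$ by $(m+1)2^m+1$ convex subsets of $C$.

We claim that
\begin{equation}\label{eq:star}
x\in C\cap R\quad\Longrightarrow\quad[0,x]\cap R\subseteq C.
\end{equation}
Indeed, if $q\in[0,x]\cap R$ were not in $C$, some $F_i$ would meet $[x,q]\subseteq R$ and miss $q$. This is impossible because such an $F_i$ contains $0$.

\emph{Step 2: Moving points outwards.} The origin, if it is in $Y\cap R$, is covered by a singleton. For any other $y\in Y\cap R$, let $y^*$ be the farthest point of $C\cap R$ on the ray from $0$ through $y$. Then $y^*$ is the farthest point on this ray of one of the $m+1$ convex sets $R,R\cap F_1,\dots,R\cap F_m$.

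To see this, suppose that $y^*$ is not the farthest point of $R$. Take points $q_n\in R\setminus C$ on the ray that decrease to $y^*$. Along a subsequence, one set $F_i$ meets $[y^*,q_n]$ and misses $q_n$. Being closed and convex, it contains $y^*$ and no later point of the ray.

Assign each $y^*$ to one such set. Fix one of the $m+1$ sets, call it $G$, and let $Z$ consist of the points assigned to it. These lie on distinct rays, and we order them by angle. If $x,y,z\in Z$ occur in this order then, since $[x,z]\subseteq G$,
\begin{equation}\label{eq:cross}
[x,z]\text{ crosses the ray through }y\text{ at a point of }[0,y].
\end{equation}

\emph{Step 3: Chains.} Write $x\prec y$ if $x$ precedes $y$ and $[x,y]\subseteq C$. Suppose that $x\prec y\prec z$. By \eqref{eq:cross}, each point of $[x,z]$ lies in $[0,u]$ for some $u\in[x,y]\cup[y,z]$. Hence $x\prec z$ by \eqref{eq:star}, and $\prec$ is a strict partial order.

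If $L\subseteq Z$ is a chain, then $\conv(\{0\}\cup L)$ is the union of the sets $\conv\{0,x,y\}$ with $x,y\in L$. By \eqref{eq:star}, the convex set $R\cap\conv(\{0\}\cup L)$ is therefore contained in $C$. It contains every $y\in Y\cap R$ with $y^*\in L$.

\emph{Step 4: Antichains.} We show by induction on $r$ that an antichain $A\subseteq Z$ has at most $2^r$ elements if $\conv A$ meets at most $r$ of the sets $F_i$. If $r=0$, then $A$ is empty. Let $r\geq1$ and $|A|\geq2$, let $x$ and $z$ be the first and last points of $A$, and choose $q\in[x,z]\setminus C$. Some $F_i$ meets $[x,q]$ and misses $q$, so it misses $[q,z]$. As it contains $0$, it also misses the convex set
\[ W:=\{\lambda u:u\in[q,z],\ \lambda\geq1\}. \]
By \eqref{eq:cross}, $W$ contains all points of $A$ on or after the ray through $q$. Their convex hull thus meets at most $r-1$ of the sets, and so there are at most $2^{r-1}$ of them. By symmetry, the same bound holds for the points on or before this ray. Hence $|A|\leq2^r$.

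By Dilworth's theorem \cite{Dilworth}, $Z$ is a union of $2^m$ chains. Applying Step~3 for each of the $m+1$ choices of $G$ gives the required cover.
\end{proof}

\begin{proposition}[Three dimensions]\label{prop:three}
If $k\leq3$, then $\omega(C)\leq60^m$.
\end{proposition}
\begin{proof}
Let $A\subseteq C$ be a finite set of mutually invisible points whose convex hull meets at most $r$ of the sets $F_i$. We show by induction on $r$ that $|A|\leq60^r$. If $r=0$, then $A$ is empty. Let $r\geq1$, put $a:=60^{r-1}$, and suppose that $n:=|A|>60a$.

Given a pair $\{x,y\}\subseteq A$, choose $q\in[x,y]\setminus C$. Some $F_i$ meets $[x,q]$ and misses $q$. Take an affine function $\ell$ with $\ell(q)=0$ and $\ell<0$ on $F_i$. Then $\ell(x)<0<\ell(y)$. The convex hull of $\{z\in A:\ell(z)\geq0\}$ misses $F_i$, so this set has at most $a$ elements. Exchanging $x$ and $y$ gives an affine function $\ell'$ with $\ell'(q)=0$ and $\ell'(y)<0<\ell'(x)$, which is nonnegative at no more than $a$ points of $A$.

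Scale $\ell'$ by a positive factor so that $h_{xy}:=\ell+\ell'$ vanishes at $x$. As $h_{xy}$ vanishes at $q$, it also vanishes at $y$. The set
\[ D_{xy}:=\{z\in A\setminus\{x,y\}:h_{xy}(z)\geq0\} \]
has at most $2a-2$ elements.

Choose a five-element set $Z\subseteq A$ uniformly at random. The expected number of choices of a pair $\{x,y\}\subseteq Z$ and a point $z\in Z\cap D_{xy}$ is at most $30(2a-2)/(n-2)<1$. So there is a $Z$ such that, for every pair $\{x,y\}\subseteq Z$, the function $h_{xy}$ is negative at the other three points of $Z$.

By Radon's theorem, $Z$ splits into disjoint sets $Z_1,Z_2$ with $|Z_1|\leq2$ whose convex hulls share a point $p$. Choose a pair with $Z_1\subseteq\{x,y\}\subseteq Z$. Then $h_{xy}(p)=0$, which forces $p\in\conv(Z_2\cap\{x,y\})$. This is impossible, since $Z_1$ and $Z_2\cap\{x,y\}$ are disjoint subsets of a pair of distinct points.
\end{proof}

We turn to lower bounds. The first shows that the factor $2^m$ in Proposition~\ref{prop:plane} is needed.

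\begin{proposition}[Exponentially many convex sets]\label{prop:tree}
For each $m\geq2$, there is a closed set $C\subseteq\R^2$ such that $P_C$ is union paracontracting with $m$ pieces and $\omega(C)\geq2^{m-2}$.
\end{proposition}
\begin{proof}
Let $G:=\{(t,y):y\geq t^2\}$. For $\alpha<\beta$, the affine function
\[ L_{\alpha,\beta}(t):=t^2+(t-\alpha)(\beta-t) \]
exceeds $t^2$ exactly on $(\alpha,\beta)$, which we call its \emph{span}.

We build a binary tree whose nodes are triples $\nu=(c,s,\Pi)$, where $\Pi$ is a set of colours. The root is $(0,1,\{1,\dots,m-1\})$. A node with $|\Pi|=1$ is a leaf. At any other node, choose distinct $i,j\in\Pi$. Give the node the line $L_\nu:=L_{c-s/2,\,c+4s}$ of colour $i$, the line $L'_\nu:=L_{c-4s,\,c+s/2}$ of colour $j$, and the two children
\[ (c-s,\ s/10,\ \Pi\setminus\{j\})\quad\text{and}\quad(c+s,\ s/10,\ \Pi\setminus\{i\}). \]
The tree has $2^{m-2}$ leaves.

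Put $I_\nu:=[c-s/2,c+s/2]$ and $J_\nu:=[c-4s,c+4s]$. The $J$-intervals of the two children are $[c-1.4s,c-0.6s]$ and $[c+0.6s,c+1.4s]$. Together with $I_\nu$, they form three disjoint subsets of $J_\nu$. Consequently the intervals $I_\nu$ are pairwise disjoint, and $I_\nu$ meets $J_\mu$ only if $\nu$ equals or descends from $\mu$. For each internal node, define the \emph{notch}
\[ N_\nu:=\{(t,y)\in G:y<\min\{L_\nu(t),L'_\nu(t)\}\}\subseteq I_\nu\times\R. \]
The set $C:=G\setminus\bigcup_\nu N_\nu$ is closed.

Suppose that distinct nodes $\mu$ and $\nu$ both have a line of colour $i$. We claim that the span of the one at $\mu$ misses $I_\nu$. This span lies in $J_\mu$, so we may assume that $\nu$ descends from $\mu$. Then $\nu$ equals or descends from the child of $\mu$ that retains the colour $i$. By construction, the $J$-interval of this child misses the span, which proves the claim.

For $i<m$, let $F_i$ consist of the points of $G$ on or above all lines of colour $i$. Let $O_i$ be the complement of the closures of those notches that have no line of colour $i$. Let $F_m:=G$, and let $O_m$ be the complement of the closures of all notches. Then $F_i\cap O_i\subseteq C$ for every $i$.

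Conversely, a point of $C$ outside $O_m$ lies in some $\overline{N_\nu}\setminus N_\nu$. It therefore lies over $I_\nu$ and on one of the two lines of $\nu$, say of colour $i$. It belongs to $F_i$ by the claim, and to $O_i$ because the intervals $I_\mu$ are disjoint. Hence $C=\bigcup_{i=1}^m(F_i\cap O_i)$, and Theorem~\ref{th:char} represents $P_C$ with $m$ pieces.

If $u$ is the first coordinate of a leaf, then $(u,u^2)$ lies in no notch and so belongs to $C$. Let $u<w$ come from two leaves with last common ancestor $\nu=(c,s,\Pi)$. At $t=c$, the segment joining $(u,u^2)$ and $(w,w^2)$ has height
\[ c^2+(c-u)(w-c)\leq c^2+1.96s^2<c^2+2s^2=L_\nu(c)=L'_\nu(c). \]
It thus meets $N_\nu$, and the $2^{m-2}$ points are mutually invisible.
\end{proof}

In four dimensions no bound survives, even for semialgebraic sets.

\begin{proposition}[Three pieces in $\R^4$]\label{prop:four}
There is a compact semialgebraic set $C\subseteq\R^4$ with the following properties.
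\begin{enumerate}[label=(\roman*)]
\item $P_C$ is union paracontracting, and its pieces are the projectors onto three compact convex sets, each containing $0$.
\item $C$ contains a sequence of mutually invisible points converging to $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $v(t):=(t,t^2,t^3,t^4)$ and $G:=\conv v([0,1])$, and fix an interior point $o$ of $G$. Define
\[ \Phi(s,t,\lambda):=(1-\lambda)v(s)+\lambda v(t). \]
For $0<s<t<1$, let $h_{st}$ be the affine function with $h_{st}(v(\tau))=(\tau-s)^2(\tau-t)^2$. It is nonnegative on $G$. For $s',t'\in[0,1]$ and $0<\lambda<1$,
\begin{equation}\label{eq:edge}
h_{st}(\Phi(s',t',\lambda))=0\quad\Longleftrightarrow\quad\{s',t'\}\subseteq\{s,t\}.
\end{equation}
Hence $\Phi$ maps the open set $\{0<s<t<1,\ 0<\lambda<1\}\subseteq\R^3$ continuously and injectively into $\bd G$, which is a topological $3$-sphere. By invariance of domain, it maps open subsets of this set to relatively open subsets of $\bd G$.

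Let $D:=\{(s,t):0<2s<t<1\}$ and $\delta(s,t):=s(t-2s)(1-t)$. Then $0<\delta<\frac12$ on $D$, and $\delta=0$ on $\bd D$. Define
\begin{align*}
\Omega&:=\{\Phi(s,t,\lambda):(s,t)\in D,\ |\lambda-\tfrac12|<\delta(s,t)\},\\
U_\pm&:=\{\Phi(s,t,\tfrac12\pm\delta(s,t)):(s,t)\in\overline D\}.
\end{align*}
The set $\Omega$ is relatively open in $\bd G$, the sets $U_\pm$ are compact, and $\overline\Omega\subseteq\Omega\cup U_+\cup U_-$. Now put
\[ N:=\{o+\rho(z-o):z\in\Omega,\ 0<\rho\leq1\},\qquad F_\pm:=\conv(\{o\}\cup U_\pm), \]
and
\[ C:=(G\setminus N)\cup F_+\cup F_-. \]
As $N$ is relatively open in $G$, the set $C$ is compact. It is semialgebraic by the theorems of Carath\'eodory and Tarski--Seidenberg.

(i): Since $\overline N\setminus N\subseteq F_+\cup F_-$, we have $C=(G\setminus\overline N)\cup F_+\cup F_-$. This has the form \eqref{eq:patch}, so $P_G$, $P_{F_+}$ and $P_{F_-}$ are pieces of $P_C$. Taking $s=t=0$ shows that $0\in U_+\cap U_-$, and so all three sets contain $0$.

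(ii): Each $v(t)$ is an extreme point of $G$, exposed by the affine function with values $(\tau-t)^2$ on the curve. No point of $\Omega=N\cap\bd G$ is extreme, so $v(t)\in C$.

Fix $(s,t)\in D$, and consider the midpoint $q:=\Phi(s,t,\frac12)\in\Omega\subseteq N$. If $(s',t')\in\overline D$, then either $s'<t'$ or $s'=t'=0$. By \eqref{eq:edge}, the only zero of $h_{st}$ in $U_\pm$ is therefore $\Phi(s,t,\frac12\pm\delta(s,t))$. Since $h_{st}\geq0$ on $U_\pm$ and $h_{st}(o)>0$, this is also its only zero in $F_\pm$. It differs from $q$, whereas $h_{st}(q)=0$. Thus $q\notin F_+\cup F_-$, and so $q\notin C$.

It follows that $v(s)$ and $v(t)$ are mutually invisible whenever $(s,t)\in D$. The sequence $(v(3^{-n}))_{n\geq1}$ is as required.
\end{proof}

Collecting these propositions gives our second main result.

\begin{theorem}[Convex covers of strong fixed point sets]\label{th:covers}
Let $m\geq2$. Let $C$ range over the nonempty closed subsets of $\R^k$ which are strong fixed point sets of union paracontracting operators with $m$ pieces.
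\begin{enumerate}[label=(\roman*)]
\item If $m=2$, then every such $C$ is a union of two convex sets.
\item If $k=2$, then $2^{m-2}\leq\sup\gamma(C)\leq\kappa\,m^72^m$.
\item If $k\in\{2,3\}$, then $2^{m-2}\leq\sup\omega(C)\leq60^m$.
\item If $k\geq4$ and $m\geq3$, then some compact semialgebraic such $C$ has $\omega(C)=\infty$. In particular, it is not a finite union of convex sets.
\end{enumerate}
The same statements hold if $C$ ranges only over the sets whose projector is union paracontracting with $m$ pieces.
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:two}--\ref{prop:three}, which apply in particular to $T=P_C$. The lower bounds follow from Propositions~\ref{prop:tree} and~\ref{prop:four}, on replacing $C$ by $C\times\{0\}$ and repeating pieces if necessary.
\end{proof}

\begin{remark}[Earlier work on visibility]
Breen \& Kay \cite{BreenKay} proved $\gamma\leq2\omega$ for closed star-shaped planar sets, and Matou\v{s}ek \& Valtr \cite{MatVal} proved $\gamma\leq18\omega^3$ for all closed planar sets. Proposition~\ref{prop:plane} follows that literature in reducing to star-shaped parts. Finiteness of $\gamma$ in the plane also follows from \cite{MatVal} and Proposition~\ref{prop:three}, but this does not give the sharp base $2$.

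The sampling argument in Proposition~\ref{prop:three} is of the kind used by Clarkson \& Shor \cite{ClarksonShor}, and the tree in Proposition~\ref{prop:tree} resembles the cups and caps recursion of Erd\H{o}s \& Szekeres \cite{ErdSze}. Obstructing the edges of a neighbourly body in $\R^4$ is an idea of Kojman, Perles \& Shelah \cite{KPS}; a polyhedral version is described in \cite[\S3]{Cibulka}. The new point in Proposition~\ref{prop:four} is that all the obstructions can be bounded by just two convex sets, which is what controls the projector.
\end{remark}

\begin{remark}[Dimension three]
Theorem~\ref{th:covers} determines exactly when $\omega(C)$ can be infinite. It does the same for $\gamma(C)$ except when $k=3$ and $m\geq3$, a case that we do not settle. (For $k=1$, each component of $C$ is convex and $\gamma=\omega$.) By Proposition~\ref{prop:three}, a counterexample would be a closed subset of $\R^3$ with finite $\omega$ and infinite $\gamma$; compare \cite[Problem~2]{Cibulka}.
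\end{remark}

\section{An Application: Projection algorithms}
Theorem~\ref{th:char} identifies the constraint sets to which Theorem~\ref{th:tam} applies. For nonempty closed sets $A$ and $B$, the \emph{Douglas--Rachford operator} is
\[ T_{A,B}(x):=\{x+b-a:a\in P_A(x),\ b\in P_B(2a-x)\}. \]
For a convex function $f:X\to\R$ with $L$-Lipschitz gradient and for $\tau\in(0,2/L)$, the \emph{forward-backward operator} is $T_{A,f}:=P_A\circ(\Id-\tau\nabla f)$.

\begin{corollary}[Local convergence for convex patchworks]\label{cor:alg}
Let $A$ and $B$ be convex patchworks.
\begin{enumerate}[label=(\roman*)]
\item $T_{A,B}$ is union paracontracting. Near any of its strong fixed points, and in particular near $A\cap B$, its iterations converge to a point $\bar x$ such that $P_A(\bar x)$ meets $B$.
\item $T_{A,f}$ is union paracontracting. Near any of its strong fixed points, its iterations converge to a local minimiser of $f$ over $A$.
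\end{enumerate}
Conversely, if $A$ is nonempty and closed and $T_{A,B}$ is union paracontracting for every nonempty closed convex $B$, then $A$ is a convex patchwork.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:char}, $P_A$ and $P_B$ have convex projectors $P_{A_i}$ and $P_{B_j}$ as pieces. Let $\psi_A$ and $\psi_B$ be the selectors \eqref{eq:selector}. We compose these as in \cite{Tam,DaoTam}.

(i): The maps $T_{A_i,B_j}$ are firmly nonexpansive \cite[\S4]{BauComb}. They are pieces of $T_{A,B}$ for the selector
\[ x\mapsto\{(i,j):i\in\psi_A(x),\ j\in\psi_B(2P_{A_i}(x)-x)\}, \]
which is nonempty valued and outer semicontinuous. Points of $A\cap B$ are strong fixed points, and at any fixed point we have $a=b$ for some choice of $a$ and $b$. Now apply Theorem~\ref{th:tam}.

(ii): The maps $P_{A_i}\circ(\Id-\tau\nabla f)$ are averaged, and $\psi_A\circ(\Id-\tau\nabla f)$ is a selector. By Theorem~\ref{th:tam}, it remains to show that any fixed point $\bar x$ is a local minimiser.

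Take a ball $U$ centred at $\bar x$ that misses every $A_i$ not containing $\bar x$, and let $y\in A\cap U$. Any $A_i$ meeting $[y,\bar x]$ contains $\bar x$, so $[y,\bar x]\subseteq A$ by Proposition~\ref{prop:exit}\ref{it:exit}. Hence $\bar x$ is the point of $[y,\bar x]$ nearest to $\bar x-\tau\nabla f(\bar x)$. This gives $\langle\nabla f(\bar x),y-\bar x\rangle\geq0$, and so $f(y)\geq f(\bar x)$.

The converse follows from Theorem~\ref{th:char} because $T_{A,X}=P_A$.
\end{proof}

\begin{remark}[Beyond finite unions of convex sets]
Let $A$ be the set from Proposition~\ref{prop:four}, and let $B$ be any closed convex set containing $0$. No neighbourhood of $0$ in $A$ is a finite union of convex sets, so \cite[Theorem~1]{BauNoll} cannot be applied there, even after localising. Nevertheless, all three pieces of $T_{A,B}$ are selected at the strong fixed point $0$. By Theorem~\ref{th:tam}, the Douglas--Rachford iteration for $A$ and $B$ converges from every starting point, and its limit yields a point of $A\cap B$.
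\end{remark}

\end{document}
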